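\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\prob}{\mathbb{P}}
\SetKwInput{KwInput}{Input}

\begin{document}
\title[Noise-Shaping Bounds for Digit Expansions in Algebraic Bases]{Noise-Shaping Bounds for the Entropy and Growth of Digit Expansions in Algebraic Bases}
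\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We use noise shaping to estimate how much information a string of digits retains when it is evaluated in an algebraic base of Mahler measure $M$. For two digits we prove that the Garsia entropy is at least $0.83\min\{\log 2,\log M\}$, where the theorem of Breuillard and Varj\'u has the constant $0.44$. We also show that the worst-case gap between this entropy and $\log 2$ is $2^{-(1+o(1))M^2}$ for large $M$. Finally, for $L$ consecutive digits, we prove that the number of distinct values grows at the rate $M$ exactly as soon as $L+1>4M$, whatever the degree of the base, and at a rate of at least $0.84\min\{L,M\}$ in all cases. As an application, the Bernoulli convolution with an algebraic base $1<\beta\le 3/2$ has dimension one whenever $M\ge1.04\beta$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
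Digit expansions in non-integer bases occur in analog-to-digital conversion, in fractal geometry, and in the growth theory of solvable groups, cf.\ \cite{CG,Hochman,BV}. Given a nonzero algebraic number $\beta$ and the alphabet $\cA=\{0,1,\dots,L-1\}$ with $L\ge2$, a string $q\in\cA^m$ represents the number
\begin{equation}\label{eq:V}
V_\beta q:=\sum_{i=0}^{m-1}q_i\beta^i .
\end{equation}
Different strings may represent the same number. The information that survives is measured by the \emph{growth rate} and the \emph{Garsia entropy} \cite{Garsia63},
\begin{equation}\label{eq:rates}
\rho_L(\beta):=\lim_{m\to\infty}|V_\beta\cA^m|^{1/m},
\qquad
h_L(\beta):=\lim_{m\to\infty}\frac1m\Ent(V_\beta q).
\end{equation}
Here $q$ is uniform on $\cA^m$, $\Ent$ is Shannon entropy, and logarithms are natural. By subadditivity, both limits exist and equal the corresponding infima.

Let $P(z)=a_d\prod_{i=1}^d(z-\beta_i)\in\Z[z]$ be the primitive minimal polynomial of $\beta$, with $a_d>0$. The \emph{Mahler measure} of $\beta$ is
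\[
M=M(\beta):=a_d\prod_{i=1}^d\max\{1,|\beta_i|\}=\exp\int_0^1\log|P(e^{2\pi it})|\,dt .
\]
A volume argument that goes back to \cite{Garsia62}, recalled in Appendix~\ref{app:growth}, gives
\begin{equation}\label{eq:upper}
e^{h_L(\beta)}\le\rho_L(\beta)\le\min\{L,M\}.
\end{equation}

Lower bounds are harder, and they are what applications need. For example, if $\beta\in(1,2)$ is algebraic and $\nu_\beta$ is the Bernoulli convolution, i.e., the law of $\sum_{i\ge0}\pm\beta^{-i}$ with independent fair signs, then Hochman's theorem \cite{Hochman} (see also \cite{BV}) gives
\begin{equation}\label{eq:hochman}
\dim\nu_\beta=\min\Bigl\{1,\frac{h_2(\beta)}{\log\beta}\Bigr\}.
\end{equation}
Our goal is to find out, uniformly in the degree $d$, when the second inequality in \eqref{eq:upper} is an equality, and how much can be lost in \eqref{eq:upper} otherwise.

\subsection{Related Work}
The closest earlier result is due to Breuillard and Varj\'u \cite[Theorem 5]{BV}. They proved that every algebraic $\beta$ satisfies
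\begin{equation}\label{eq:BV}
h_2(\beta)\ge c\min\{\log2,\log M\},
\end{equation}
with an absolute constant that they evaluated numerically as $c=0.44$. This inequality connects Lehmer's conjecture with uniform exponential growth of linear groups \cite{BV} and with counting in finite fields \cite{BVfinite}. To our knowledge the constant has not been improved. The proof compares differential entropies after Gaussian smoothing at two scales. It also shows that $h_2(\beta)\to\log2$ as $M\to\infty$, at a rate polynomial in $M$. That convergence is an ingredient of Varj\'u's theorem that $\dim\nu_\beta=1$ for transcendental $\beta\in(1,2)$ \cite{Varju}.

A second line of work is computational. The entropy of an individual base can be approximated by the method of \cite{AFKP}. Feng and Feng \cite{FF} proved that $\dim\nu_\beta>0.98$ for all $\beta\in(1,2)$, so that $h_2(\beta)\ge0.98\log\beta$. This bound sees only one real conjugate of $\beta$. It is better than ours for the larger Pisot and Salem numbers in $(1,2)$, for which $M=\beta$.

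As for equality, $\rho_L(\beta)=M$ is classical for Pisot and Salem numbers with $L\ge\beta$. For an algebraic integer with $s$ conjugates outside the closed unit disk, the theorem of Hare and Sidorov on interior points of self-affine sets \cite{HS} implies $\rho_2(\beta)=M$ when $M\le2^{1/s}$. For general $\beta$, coordinatewise rounding gives equality once $L$ is at least the $\ell_1$ norm of the coefficients of $P$. Neither of the last two conditions is controlled by $M$ alone.

We came to the problem through the work of Zhang, Kannan, Cloninger and Saab on random Fourier features \cite{ZKCS}. They quantize the features by the distributed noise-shaping method of \cite{CG} and store only condensed values, which have the form \eqref{eq:V} up to normalization. They remark that an algebraic relation such as $\beta^k=\beta+1$ lowers the number of bits needed, and they work out the case of the golden ratio. For a general algebraic base, the cost per quantized sample is $\log_2\rho_L(\beta)$.

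\subsection{Methods and Contributions}
The analysis in \cite{ZKCS} pairs the condensation map with a relation $y-q=Hu$, in which $H$ is lower triangular with unit diagonal and the state vector $u$ is small. A relation of the same form describes the integer vectors that $V_\beta$ annihilates. After an isometry, and apart from boundary terms, they are $M$ times the state vectors of a noise-shaping scheme. Since the state can be handled one coordinate at a time, the off-diagonal entries of $H$ play no role, and neither does the degree of $\beta$.

We use this description twice. Few integer vectors have a small state, so random strings rarely collide. On the other hand, every input has some quantization with a small state, so all residue classes modulo $P$ can be reached by small digits. For the second step the state must be small in a rotated $\ell_\infty$ norm, which Algorithm~\ref{alg} achieves. The algorithm serves as an existence proof, and we make no claim about its running time.

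\begin{algorithm}[ht]
\caption{Noise shaping in a rotated frame}\label{alg}
\DontPrintSemicolon
\KwInput{$y\in\R^n$, lower triangular $H$ with unit diagonal, invertible $U$ with $\|U\|_{2\to2}\le1$}
$K_n\leftarrow\{u\in\R^n:\|Uu\|_\infty<2\}$\;
\For{$j=n,n-1,\dots,2$}{
$K_{j-1}\leftarrow\{x\in\R^{j-1}:\text{the interval }\{s:(x,s)\in K_j\}\text{ has length}>1\}$\;}
\For{$j=1,2,\dots,n$}{
$c_j\leftarrow y_j-\sum_{i<j}H_{ji}u_i$ \hfill$\triangleright$ Feed back earlier states\;
Pick $q_j\in\Z$ with $(u_1,\dots,u_{j-1},c_j-q_j)\in K_j$ \hfill$\triangleright$ Quantize\;
$u_j\leftarrow c_j-q_j$\;}
\end{algorithm}

Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:entropy} gives explicit lower bounds for $h_L(\beta)$ in terms of $L$ and $M$. They raise the constant in \eqref{eq:BV} to $0.83$, and they determine $e^{h_L}$ and $\rho_L$ within a factor $0.84$ for every alphabet. Corollary~\ref{cor:dim} applies them to Bernoulli convolutions.
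\item Theorem~\ref{thm:sharp} determines the worst-case speed at which $h_2(\beta)$ approaches $\log2$, including the constant in the exponent.
\item Theorem~\ref{thm:growth} shows that $\rho_L(\beta)=M$ whenever $L+1>4M$. As $L\ge M$ is necessary, this determines the required alphabet size within a factor of four for every algebraic number.
\end{itemize}

Several ingredients are borrowed. Reflecting roots in the unit circle is the classical minimum-phase factorization, used for example in \cite{Forney}. Bounding a Gaussian lattice sum one coordinate at a time is standard in lattice algorithms \cite{Klein}. Passing from $\beta$ to its powers is an old device for Bernoulli convolutions, see e.g.\ \cite{HS}. Our analysis of Algorithm~\ref{alg} follows the strategy by which Guo, Fang and Lu \cite{GFL} proved the Koml\'os conjecture: delete short fibers as in \cite{Banaszczyk}, symmetrize, and use convexity of an eigenvalue. We run it with Dirichlet energy and projections, starting from the product cosine density that they attribute to Smirnov and Vershynin. Only Theorem~\ref{thm:growth} uses this part.

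\section{Noise Shaping and Condensation Preliminaries}\label{sec:prelim}
We identify a polynomial with its vector of coefficients, and write $\|\cdot\|_p$ for the $\ell_p$ norm of that vector. For $a>0$ let
\[
\vartheta(a):=\sum_{k\in\Z}e^{-ak^2}.
\]
This function is decreasing. Poisson summation gives, for every $c\in\R$,
\begin{equation}\label{eq:poisson}
\sum_{k\in\Z}e^{-a(k-c)^2}=\sqrt{\frac\pi a}\sum_{k\in\Z}e^{-\pi^2k^2/a}\cos(2\pi kc)
\le\sqrt{\frac\pi a}\,\vartheta\Bigl(\frac{\pi^2}a\Bigr)=\vartheta(a).
\end{equation}
The last identity shows that $t\mapsto t\,\vartheta(at^2)$ is increasing. Therefore
\begin{equation}\label{eq:scale}
\vartheta(at^2)\le\frac{\vartheta(a)}{\min\{1,t\}},\qquad t>0.
\end{equation}
All numerical upper bounds on $\vartheta$ below follow from
\begin{equation}\label{eq:tail}
\vartheta(a)\le1+2e^{-a}+\frac{2e^{-4a}}{1-e^{-5a}}.
\end{equation}

\begin{definition}[State vector]
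A \emph{noise-shaping matrix} is a real lower triangular $n\times n$ matrix $H$ with unit diagonal. For $y\in\R^n$ and $q\in\Z^n$, the \emph{state vector} $u=u(y,q)$ is the solution of $y-q=Hu$. Equivalently,
\begin{equation}\label{eq:recursion}
u_j=y_j-\sum_{i<j}H_{ji}u_i-q_j,\qquad j=1,\dots,n.
\end{equation}
\end{definition}

The next two propositions hold for every noise-shaping matrix $H$ and every $y\in\R^n$. They are proved in Appendices~\ref{app:entropy} and~\ref{app:stable}, respectively.

\begin{proposition}[Few states are small]\label{prop:few}
For every $a>0$,
\[
\sum_{q\in\Z^n}\exp\bigl(-a\|u(y,q)\|_2^2\bigr)\le\vartheta(a)^n.
\]
\end{proposition}

\begin{proposition}[Some state is small]\label{prop:stable}
Let $U$ be an invertible $n\times n$ matrix with $\|U\|_{2\to2}\le1$. Then every step of Algorithm~\ref{alg} can be carried out, and its output $q\in\Z^n$ satisfies $\|Uu(y,q)\|_\infty<2$.
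\end{proposition}

Following \cite{CG,ZKCS}, we call $V_\beta$ the \emph{condensation} map. By Gauss's lemma, its integer kernel is
\begin{equation}\label{eq:kernel}
\Lambda_m:=\{v\in\Z^m:V_\beta v=0\}=\{Pg:\ g\in\Z[z],\ \deg g<m-d\}.
\end{equation}
Multiplication by $P$ is already triangular, but its diagonal entry $P(0)$ may be $\pm1$ however large $M$ is. The following filter moves the whole Mahler measure to the diagonal.

\begin{definition}[Minimum-phase filter]
The \emph{minimum-phase filter} of $\beta$ is
\[
F(z):=\prod_{|\beta_i|\ge1}\bigl(1-z/\beta_i\bigr)\prod_{|\beta_i|<1}\bigl(1-\overline{\beta_i}z\bigr).
\]
\end{definition}
The polynomial $F$ is real, has no zeros in the open unit disk, and satisfies $F(0)=1$. On the unit circle, $|P|=M|F|$. Hence Parseval's identity gives
\begin{equation}\label{eq:isometry}
\|Pg\|_2=M\|Fg\|_2\qquad\text{for all }g\in\R[z].
\end{equation}

\section{Main Results and Space Complexity}\label{sec:main}
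Throughout, $\beta$ is a nonzero algebraic number, real or complex, of any degree, and $M=M(\beta)$. Section~\ref{sub:entropy} treats entropy. Section~\ref{sub:space} treats the exact growth rate and its meaning for storage.

\subsection{Entropy bounds}\label{sub:entropy}
\subsubsection{Lower bounds in terms of the Mahler measure}
Our first theorem is proved in Appendix~\ref{app:entropy}.

\begin{theorem}\label{thm:entropy}
For two digits,
\begin{equation}\label{eq:main}
e^{h_2(\beta)}\ge E(M):=\max\Bigl\{\frac{2}{\vartheta(M^2\log2)},\ \frac{M}{\vartheta(\pi^2/M^2)}\Bigr\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:083}
h_2(\beta)\ge0.83\min\{\log2,\log M\},
\end{equation}
and $h_2(\beta)\ge0.99\log M$ if $M\le1.177$. For every $L\ge2$,
\begin{equation}\label{eq:allL}
e^{h_L(\beta)}\ge\frac{L}{\vartheta(2.4\,M^2/L^2)}\ge0.84\min\{L,M\}.
\end{equation}
\end{theorem}

The two terms in \eqref{eq:main} correspond to the two upper bounds in \eqref{eq:upper}. The first is close to $2$ when $M$ is large, and the second is close to $M$ when $M$ is small. By \eqref{eq:upper}, each bound also applies to the growth rate.

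\subsubsection{The sharp rate for large Mahler measure}
For $X\ge1$, define the worst-case deficits
\[
\delta_h(X):=\sup_{M(\beta)\ge X}\bigl(\log2-h_2(\beta)\bigr),\qquad
\delta_\rho(X):=\sup_{M(\beta)\ge X}\bigl(\log2-\log\rho_2(\beta)\bigr).
\]
The next result, proved in Appendix~\ref{app:sharp}, shows that the first term in \eqref{eq:main} has the right exponent.

\begin{theorem}\label{thm:sharp}
We have $\delta_\rho(X)\le\delta_h(X)\le3\cdot2^{-X^2}$ for all $X\ge1$. As $X\to\infty$, both $\delta_\rho(X)$ and $\delta_h(X)$ are $2^{-(1+o(1))X^2}$.
\end{theorem}

The matching lower bound uses the ultraflat polynomials of the recent preprint \cite{Ultraflat}, and nothing else in the paper depends on that work. With the flat polynomials of \cite{BBMST} in their place, the same proof gives $\delta_\rho(X)\ge2^{-CX^2}$ for large $X$, with an absolute constant $C$.

\subsubsection{Bernoulli convolutions}
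It is known that $\dim\nu_\beta<1$ for Pisot numbers $\beta\in(1,2)$ \cite{Garsia63}, and these satisfy $M=\beta$. Theorem~\ref{thm:entropy} shows that, for $\beta$ away from $2$, a drop in dimension forces $M$ to be very close to $\beta$.

\begin{corollary}\label{cor:dim}
Let $\beta\in(1,2)$ be algebraic. If $\beta\le E(M)$, then $\dim\nu_\beta=1$. This holds in each of the following cases:
\begin{enumerate}
\item $\beta\le1.2$ and $M\ge1.003\,\beta$;
\item $\beta\le1.5$ and $M\ge1.04\,\beta$;
\item $\beta\le1.77$ and $M\ge1.13\,\beta$.
\end{enumerate}
\end{corollary}

For instance, when $\beta\le1.5$ it suffices that one other conjugate has modulus at least $1.04$. To draw the same conclusion from \eqref{eq:BV} with $c=0.44$, one needs both $M>\beta^{2.27}$ and $\beta<1.36$.

\subsection{Exact growth and space complexity}\label{sub:space}
For a moderately large alphabet, the upper bound on the growth rate is attained. The proof is in Appendix~\ref{app:growth}.

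\begin{theorem}\label{thm:growth}
If $L+1>4M$, then $\rho_L(\beta)=M$. More precisely, there is $C=C(\beta,L)$ such that
\[
M^m\le|V_\beta\cA^m|\le Cm^dM^m\qquad\text{for all }m\ge1.
\]
\end{theorem}

Thus, under this condition, a condensed string of length $m$ can be stored in $m\log_2M+O(\log m)$ bits, and no fixed-length code does better than $m\log_2M$. Table~\ref{tab:space} collects the resulting costs.

\begin{remark}
Consider the family $\beta^k=\beta+1$, $k\ge2$, $\beta>1$, mentioned in \cite{ZKCS}. The trinomial $z^k-z-1$ is irreducible \cite{Selmer} and not reciprocal, so $M>1.32$ by Smyth's theorem \cite{Smyth}. Also $M\le\|P\|_2=\sqrt3$. Theorem~\ref{thm:growth} therefore applies to every alphabet with at least three bits, and the worst-case cost is exactly $\log_2M$ bits per sample, regardless of the bit depth. With one bit, the cost is at least $0.83\log_2M$. In both cases it stays away from zero as $k\to\infty$, although $\beta\to1$.
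\end{remark}

\begin{table}[ht]
\caption{Bits per digit needed to store a condensed string.}\label{tab:space}
\centering
\begin{tabular}{ccc}
\toprule
Range & Lower bound on $\log_2\rho_L(\beta)$ & Upper bound\\
\midrule
$L+1>4M$ & $\log_2M$ & $\log_2M$\\
all $L$ and $M$ & $\log_2\min\{L,M\}-0.26$ & $\log_2\min\{L,M\}$\\
$L=2$ & $1-5\cdot2^{-M^2}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical Examples}\label{sec:examples}
We now evaluate the bounds, and give two examples that limit any further improvement.

\subsection{Comparison of the Bounds}
Table~\ref{tab:compare} compares \eqref{eq:BV}, \eqref{eq:main} and \eqref{eq:upper} for two digits.

\begin{table}[ht]
\caption{Bounds on $e^{h_2(\beta)}$ and $\rho_2(\beta)$. Lower bounds are rounded down.}\label{tab:compare}
\centering
\begin{tabular}{lcccccc}
\toprule
$M$ & $1.2$ & $1.4$ & $1.6$ & $1.8$ & $2$ & $3$\\
\midrule
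Lower bound $\min\{2,M\}^{0.44}$ & $1.083$ & $1.159$ & $1.229$ & $1.295$ & $1.356$ & $1.356$\\
Lower bound $E(M)$ & $1.197$ & $1.382$ & $1.535$ & $1.650$ & $1.777$ & $1.992$\\
Upper bound $\min\{2,M\}$ & $1.2$ & $1.4$ & $1.6$ & $1.8$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Condition $L>M$ Does Not Give Equality}
Let $P=4z^2+3z-4$ and $L=6$, so that $M=(3+\sqrt{73})/2\in(5.77,5.78)$. Read strings from the highest power downwards. A block $(a,b,c)$ with $a\ge4$, $b\ge3$ and $c\le1$ can be replaced by $(a-4,b-3,c+4)$. This preserves the value and lowers the string lexicographically. Hence every value is represented by a string containing none of these $12$ blocks.

No two such blocks can overlap, so the number $n_m$ of strings avoiding them satisfies $n_m=6n_{m-1}-12n_{m-3}$. The three roots of $x^3-6x^2+12$ are real and have modulus less than $5.63$. Therefore
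\[
\rho_6(\beta)<5.63<M<6.
\]

\subsection{The Constant $0.83$ Cannot Be Raised to $0.96$}
Let $P=z^4+z^3+z^2-z+1$, which is irreducible modulo $2$. With $w=2\cos2t$ and $w_0=(-1+i\sqrt{11})/2$, we have $|P(e^{it})|^2=w^2+w+3=|w-w_0|^2$. By Jensen's formula, $M=|\zeta|$, where $\zeta+\zeta^{-1}=w_0$ and $|\zeta|>1$. Thus
\[
M+M^{-1}=\tfrac12\bigl(|w_0-2|+|w_0+2|\bigr)=\tfrac12(3+\sqrt5),
\]
and $M>2$. The block $11101$ can be replaced by $00010$, so as before we need only count the strings that avoid it. Their generating function is $(1+x^4)/(1-2x+x^4-x^5)$, see \cite{GO}. Hence $\rho_2(\beta)$ is at most the largest real root of $x^5-2x^4+x-1$, which is less than $1.94<2^{0.96}$.

\section{Conclusion}
To measure the information kept by a digit expansion in an algebraic base, we wrote the kernel of the condensation map in terms of the state vectors of a noise-shaping scheme. This gave bounds that depend only on the alphabet size and the Mahler measure. They identify the growth rate when $L+1>4M$, and the exponent of the worst-case deficit for two digits when $M$ is large. Two optimal constants remain undetermined. The best constant in \eqref{eq:BV} lies between $0.83$ and $0.96$. The infimum of the numbers $C$ for which $L\ge CM$ always implies $\rho_L(\beta)=M$ lies between $1.03$ and $4$.

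\appendix
\section{Stable Noise Shaping in a Rotated Frame}\label{app:stable}
Let $K\subset\R^k$ be nonempty, bounded, open and convex. Call $\psi$ \emph{admissible} for $K$ if it is nonnegative and Lipschitz, has compact support in $K$, and satisfies $\int\psi^2=1$. For a positive semidefinite matrix $A$, put
\[
\lambda_A(K):=\inf_{\psi\text{ admissible}}\int\langle A\nabla\psi,\nabla\psi\rangle .
\]
Set $\kappa:=\pi/4$. We say that $K$ is \emph{wide} if $\lambda_A(K)\le\kappa^2\tr A$ for every such $A$. Since $\lambda_A\le\lambda_{A+\epsilon I}$, it suffices to check this for positive definite $A$.

\subsection{Useful Facts}
We use three classical results.
\begin{enumerate}
\item[(F1)] For positive definite $A$, sets $K,K'$ as above, and $0\le t\le1$,
\[
\lambda_A\bigl((1-t)K+tK'\bigr)\le(1-t)\lambda_A(K)+t\lambda_A(K').
\]
For $A=I$ this is the convexity of the first Dirichlet eigenvalue \cite[Section 6]{BL}. The general case follows by a linear change of variables.
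\item[(F2)] Let $\psi\ge0$ be Lipschitz and compactly supported on $\R^{k-1}\times\R$, and let $\psi^*(x,\cdot)$ be the symmetric decreasing rearrangement of $\psi(x,\cdot)$. Then $\psi^*$ is Lipschitz, compactly supported, and has the same $L^2$ norm as $\psi$. Moreover, $\|\partial_w\psi^*\|_{L^2}\le\|\partial_w\psi\|_{L^2}$ for $w=e_k$ and for every $w\perp e_k$. The first case is the one-dimensional P\'olya--Szeg\H{o} inequality. The second follows from the nonexpansivity of rearrangement, applied to difference quotients. See \cite[Theorem 3.5 and Lemma 7.17]{LL}.
\item[(F3)] Every compactly supported Lipschitz function $\varphi$ on $\R$ satisfies
\[
\int(\varphi')^2+\int|s|\varphi^2\ge1.018\int\varphi^2 .
\]
Indeed, let $-1.01879\ldots$ be the first zero $a_1'$ of the derivative of the Airy function. Then $\mathrm{Ai}(|s|+a_1')$ is a positive eigenfunction of $-d^2/ds^2+|s|$, so $-a_1'$ is the lowest eigenvalue.
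\end{enumerate}

\begin{lemma}\label{lem:wide}
Let $K\subset\R^k$ be wide. If $k=1$, then $K$ has length at least $4$. If $k\ge2$ and $\ell(x)$ denotes the length of $\{s:(x,s)\in K\}$, then $\{x\in\R^{k-1}:\ell(x)>1\}$ is wide.
\end{lemma}

\begin{proof}
Let $r_*$ be the supremum of the lengths of the fibers of $K$ in the direction $e_k$. Wirtinger's inequality on each fiber gives $\int(\partial_s\psi)^2\ge\pi^2/r_*^2$ for every admissible $\psi$. Taking $A=e_ke_k^\top$ in the definition of wideness shows that $r_*\ge4$. This proves the claim for $k=1$.

Let $k\ge2$. The function $\ell$ is concave, and hence continuous, on the open projection of $K$. So the sets $K^r:=\{\ell>r\}$, $0\le r<r_*$, are nonempty, bounded, open and convex. They decrease with $r$ and satisfy
\[
(1-t)K^r+tK^{r'}\subset K^{(1-t)r+tr'}.
\]
Fix a positive definite $(k-1)\times(k-1)$ matrix $A'$, and let $f(r):=\lambda_{A'}(K^r)$. By domain monotonicity and (F1), $f$ is nondecreasing and convex. Since $0<1<r_*$, there is $\sigma\ge0$ such that
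\begin{equation}\label{eq:subgrad}
f(r)\ge f(1)+\sigma(r-1),\qquad 0\le r<r_*.
\end{equation}

Let $\psi$ be admissible for $K$, and put
\[
T:=\int(\partial_s\psi^*)^2,\qquad W:=\int|s|(\psi^*)^2,\qquad p(s):=\int\psi^*(x,s)^2\,dx.
\]
Apply (F3) to $s\mapsto\psi^*(x,ts)$ and integrate in $x$. This gives $t^2T+W/t\ge1.018$ for all $t>0$. Minimizing over $t$ yields $W\sqrt T\ge2(1.018/3)^{3/2}>0.395>\kappa/2$. Since $\xi^{-1/2}\ge1+(1-\xi)/2$ for $\xi>0$, we obtain
\begin{equation}\label{eq:airy}
2W-1\ge\frac{\kappa}{\sqrt T}-1\ge\frac{\kappa^2-T}{2\kappa^2}.
\end{equation}

The support of $\psi$ has distance $\epsilon>0$ from the complement of $K$. If $\psi^*(x,s)>0$, then $x$ lies in the compact projection of this support, and $\ell(x)\ge2|s|+\epsilon$. Hence, whenever $p(s)>0$, we have $2|s|<r_*$ and the function $\psi^*(\cdot,s)/\sqrt{p(s)}$ is admissible for $K^{2|s|}$.

Put $\tau:=\sigma/(2\kappa^2)$ and $A:=\diag(A',\tau)$. Using (F2), then \eqref{eq:subgrad}, then \eqref{eq:airy}, we get
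\begin{align*}
\int\langle A\nabla\psi,\nabla\psi\rangle
&\ge\int\langle A'\nabla_x\psi^*,\nabla_x\psi^*\rangle+\tau T
\ge\int f(2|s|)\,p(s)\,ds+\tau T\\
&\ge f(1)+\sigma(2W-1)+\tau T
\ge f(1)+\tau\kappa^2 .
\end{align*}
Taking the infimum over $\psi$ gives $f(1)+\tau\kappa^2\le\lambda_A(K)\le\kappa^2(\tr A'+\tau)$. Thus $\lambda_{A'}(K^1)\le\kappa^2\tr A'$, as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}
\begin{proof}
For $0<b<2$, let $\psi_0(x)=\prod_{i=1}^n b^{-1/2}\cos(\pi x_i/2b)$ on $[-b,b]^n$, extended by zero. Then $\int\psi_0^2=1$ and $\int\nabla\psi_0\nabla\psi_0^\top=(\pi/2b)^2I$. The function $\psi(u)=|\det U|^{1/2}\psi_0(Uu)$ is admissible for $K_n$, and
\[
\int\nabla\psi\nabla\psi^\top=(\pi/2b)^2U^\top U\preccurlyeq(\pi/2b)^2I .
\]
Letting $b\uparrow2$ shows that $K_n$ is wide. By Lemma~\ref{lem:wide}, so are $K_{n-1},\dots,K_1$, and $K_1$ has length at least $4$.

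An interval of length greater than one meets $c+\Z$ for every $c$. So $q_1$ can be chosen. If $j\ge2$ and $(u_1,\dots,u_{j-1})\in K_{j-1}$, then the fiber of $K_j$ over this point has length greater than one, so $q_j$ can be chosen too. The resulting vector $u$ satisfies \eqref{eq:recursion} and lies in $K_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
Let $q,q'$ be independent and uniform on $\cA^m$. The coordinates of $q-q'$ are independent with law $w_L(k)=L^{-1}(1-|k|/L)_+$. By Jensen's inequality,
\begin{equation}\label{eq:collision}
\Ent(V_\beta q)\ge-\log\pi_m,\qquad\text{where}\quad
\pi_m:=\prob(V_\beta q=V_\beta q')=\sum_{v\in\Lambda_m}\prod_{i=0}^{m-1}w_L(v_i).
\end{equation}
We bound the collision probability $\pi_m$ by Gaussian sums over $\Lambda_m$.

\subsection{Useful Lemmata}
\begin{proof}[Proof of Proposition~\ref{prop:few}]
By \eqref{eq:recursion}, $u_j=c_j-q_j$, where $c_j$ depends on $q$ only through $q_1,\dots,q_{j-1}$. Sum over $q_n$, then over $q_{n-1}$, and so on. By \eqref{eq:poisson}, each summation contributes a factor of at most $\vartheta(a)$.
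\end{proof}

\begin{lemma}\label{lem:gauss}
For all $a>0$ and $m\ge1$, we have $\sum_{v\in\Lambda_m}e^{-a\|v\|_2^2}\le\vartheta(aM^2)^m$.
\end{lemma}

\begin{proof}
If $m\le d$, then $\Lambda_m=\{0\}$ and the claim is clear. Otherwise put $n=m-d$. The map that sends $g\in\R^n$ to the first $n$ coefficients of $Fg$ is lower triangular with unit diagonal. Its inverse $H$ is therefore a noise-shaping matrix, and $u(0,g)=-H^{-1}g$. By \eqref{eq:isometry},
\[
\|Pg\|_2=M\|Fg\|_2\ge M\|u(0,g)\|_2,\qquad g\in\Z^n.
\]
Now \eqref{eq:kernel} and Proposition~\ref{prop:few} bound the sum by $\vartheta(aM^2)^n\le\vartheta(aM^2)^m$.
\end{proof}

The next lemma compares $w_2$ with a Gaussian on the Fourier side. This is what makes \eqref{eq:main} accurate for small $M$.

\begin{lemma}\label{lem:fourier}
For $L=2$, we have $\pi_m\le\pi^{-m/2}\sum_{v\in\Lambda_m}e^{-\|v\|_2^2}$.
\end{lemma}

\begin{proof}
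Let $\mu$ be the Haar probability measure of the compact group
\[
\{t\in(\R/\Z)^m:\langle v,t\rangle\in\Z\text{ for all }v\in\Lambda_m\}.
\]
By Pontryagin duality, for $v\in\Z^m$ the integral $\int e^{2\pi i\langle v,t\rangle}d\mu(t)$ equals $1$ if $v\in\Lambda_m$ and $0$ otherwise. Thus, for summable $w:\Z\to\R$ with $\widehat w(s):=\sum_kw(k)e^{2\pi iks}$,
\begin{equation}\label{eq:dual}
\sum_{v\in\Lambda_m}\prod_jw(v_j)=\int\prod_j\widehat w(t_j)\,d\mu(t).
\end{equation}
We have $\widehat{w_2}(s)=\cos^2(\pi s)$. For $w(k)=\pi^{-1/2}e^{-k^2}$, formula \eqref{eq:poisson} with $a=\pi^2$ gives $\widehat w(s)=\sum_ke^{-\pi^2(k-s)^2}$. Since $0\le\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, it follows that $0\le\widehat{w_2}\le\widehat w$. Applying \eqref{eq:dual} to $w_2$ and to $w$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:square}
Suppose that $M(\beta)>1$. Then either $M(\beta^2)=M(\beta)^2$, or $M(\beta^2)=M(\beta)$ and $\beta^2$ has half the degree of $\beta$. In both cases,
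\[
\frac{h_2(\beta)}{\log M(\beta)}\ge\frac{h_2(\beta^2)}{\log M(\beta^2)}.
\]
\end{lemma}

\begin{proof}
Recall that $\log M$ is the degree times the logarithmic Weil height, and that squaring doubles this height. For $q$ uniform on $\{0,1\}^{2m}$, write $V_\beta q=Y+\beta Y'$, where $Y$ and $Y'$ are independent condensations of $m$ uniform digits in base $\beta^2$.

If $\Q(\beta^2)=\Q(\beta)$, then $M(\beta^2)=M(\beta)^2$. The inequality $\Ent(Y+\beta Y')\ge\Ent(Y)$ gives $2h_2(\beta)\ge h_2(\beta^2)$.

Otherwise $[\Q(\beta):\Q(\beta^2)]=2$ and $M(\beta^2)=M(\beta)$. In this case $Y+\beta Y'$ determines the pair $(Y,Y')$, so $h_2(\beta)=h_2(\beta^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}
\begin{proof}
(i) We first prove \eqref{eq:main}. For every $k\in\Z$ we have $w_2(k)\le\frac12\,2^{-k^2}$. Hence Lemma~\ref{lem:gauss} gives
\[
\pi_m\le\bigl(\vartheta(M^2\log2)/2\bigr)^m .
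\]
Lemmas~\ref{lem:gauss} and~\ref{lem:fourier}, together with the identity in \eqref{eq:poisson}, also give
\[
\pi_m\le\bigl(\vartheta(M^2)/\sqrt\pi\bigr)^m=\bigl(\vartheta(\pi^2/M^2)/M\bigr)^m .
\]
Inserting these bounds in \eqref{eq:collision} proves \eqref{eq:main}. The same formulas show that $E$ is increasing.

\medskip
\noindent(ii) Next we prove \eqref{eq:allL}. On $[0,1)$, the function $-\log(1-x)-2.4x^2$ vanishes at $0$ and tends to infinity at $1$. Its only interior local minimum is at $x=\frac12+\frac1{\sqrt{24}}$, where its value exceeds $0.02$. So $1-x\le e^{-2.4x^2}$ on $[0,1]$, and
\[
w_L(k)\le L^{-1}e^{-2.4k^2/L^2},\qquad k\in\Z.
\]
Lemma~\ref{lem:gauss} and \eqref{eq:collision} give the first inequality in \eqref{eq:allL}. The second follows from \eqref{eq:scale} with $t=M/L$, since $\vartheta(2.4)<1.182<1/0.84$.

\medskip
\noindent(iii) We turn to the logarithmic bounds, beginning with $M\le1.75$. Put $s=\log M$ and $\eta(s):=\vartheta(\pi^2e^{-2s})-1$. By \eqref{eq:main}, $h_2(\beta)\ge s-\eta(s)$.

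The function $\eta$ is a sum of terms $e^{-x}$ with $x=k^2\pi^2e^{-2s}$ and $k\ne0$. Such a term has second derivative $4x(x-1)e^{-x}$ in $s$, so $\eta$ is convex for $M\le\pi$. By \eqref{eq:tail}, we have the following values.
\[
\begin{array}{c|ccc}
M&1.05&1.177&1.75\\\hline
\text{upper bound on }\eta(s)&0.00026&0.00162&0.08\\
\text{lower bound on }s&0.048&0.1629&0.559
\end{array}
\]
Convexity now gives $\eta(s)\le0.01s$ for $1.05\le M\le1.177$, and $\eta(s)\le0.17s$ for $1.05\le M\le1.75$.

If $1<M<1.05$, square $\beta$ repeatedly. The degree can halve only finitely often, so by Lemma~\ref{lem:square} some $\beta^{2^j}$ has Mahler measure in $[1.05,1.05^2)\subset[1.05,1.177]$. The same lemma then gives $h_2(\beta)\ge0.99\log M$. The case $M=1$ is trivial.

\medskip
\noindent(iv) Let $1.75\le M\le2$. By \eqref{eq:main}, it suffices to show that
\[
\Phi(s):=e^{0.83s}\,\vartheta(e^{2s}\log2)\le2 .
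\]
The function $\Phi$ is a sum of terms $e^{0.83s-x}$ with $x=k^2e^{2s}\log2$. Such a term has second derivative $\bigl((2x-0.83)^2-4x\bigr)e^{0.83s-x}$. This is positive, because either $x=0$ or $x>2$. So $\Phi$ is convex on the range in question, and we need only check the endpoints.

At $M=1.75$ we have $\Phi<1.592\cdot1.240<2$. At $M=2$ we have
\[
\vartheta(4\log2)<1.12504<1.12505<2^{0.17},
\]
so again $\Phi<2$. Finally, for $M\ge2$ we have $E(M)\ge E(2)\ge2^{0.83}$. This completes the proof of \eqref{eq:083}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dim}}
\begin{proof}
The first assertion follows from \eqref{eq:hochman} and \eqref{eq:main}. If $\beta\le b$ and $M\ge c\beta$ with $c\ge1$, then
\[
E(M)\ge E(c\beta)\ge\frac{c\beta}{\vartheta\bigl(\pi^2/(cb)^2\bigr)}.
\]
Cases (1) and (2) follow from $\vartheta(\pi^2/1.2036^2)<1.003$ and $\vartheta(\pi^2/1.56^2)<1.04$. In case (3), \eqref{eq:scale} gives
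\[
E(M)\ge\frac{\min\{2,M\}}{\vartheta(4\log2)}\ge0.888\min\{2,M\}\ge\beta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We use two results from the literature.
\begin{enumerate}
\item[(F4)] Let $0<\gamma<1$. For all sufficiently large $t$, there is a polynomial $G$ of degree $t-1$ with coefficients $\pm1$ such that $|G|\ge\gamma\sqrt t$ on the unit circle \cite{Ultraflat}. For some absolute $\gamma>0$, this was proved in \cite{BBMST}.
\item[(F5)] Call $f$ \emph{reciprocal} if $z^{\deg f}f(1/z)=\pm f(z)$. Let $G\in\Z[z]$ be nonconstant with $G(0)\ne0$. For every sufficiently large prime $N$, the polynomial $z^N+G(z)$ has at most one irreducible factor that is not reciprocal, counted with multiplicity. This is a special case of a theorem of Schinzel, see \cite{FFK}. The exceptional cases of that theorem require $4\mid N$, or that $-G$ be a $p$-th power for a prime $p\mid N$. Neither occurs for an odd prime $N>\deg G$.
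\end{enumerate}

\begin{lemma}\label{lem:irreducible}
Let $G$ be as in \textup{(F5)}, with $|G|>1$ on the unit circle. Then $z^N+G(z)$ is irreducible for every sufficiently large prime $N$.
\end{lemma}

\begin{proof}
If $\zeta$ is a root of a reciprocal factor, then both $\zeta$ and $1/\zeta$ are roots of $z^N+G(z)$. Hence $G(\zeta)G(1/\zeta)=1$. This equation does not involve $N$. It has no solution on the unit circle, and so it has only finitely many solutions. Each of them satisfies $\zeta^N=-G(\zeta)$ for at most one $N$. Thus there is no nonconstant reciprocal factor when $N$ is large, and (F5) applies.
\end{proof}

\begin{lemma}\label{lem:sparse}
If $P$ has exactly $n$ nonzero coefficients, all equal to $\pm1$, then
\[
\log2-\log\rho_2(\beta)\ge n^{-2}2^{-n}.
\]
\end{lemma}

\begin{proof}
Let $S$ be the support of $P$, and let $m>d$. There are $m-d$ translates $S+j$ inside $\{0,\dots,m-1\}$. Each meets at most $n^2$ of them, including itself. So we can greedily select at least $(m-d)/n^2$ disjoint translates.

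On a selected translate $S+j$, two of the $2^n$ digit patterns differ by $z^jP$. The digits on $S+j$ therefore make at most $2^n-1$ different contributions to $V_\beta q$. It follows that
\[
|V_\beta\{0,1\}^m|\le2^m(1-2^{-n})^{(m-d)/n^2}.
\]
Take logarithms, divide by $m$, and let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:upper}, \eqref{eq:main} and \eqref{eq:tail}, for $X\ge1$ we have
\[
\delta_\rho(X)\le\delta_h(X)\le\log\vartheta(X^2\log2)\le3\cdot2^{-X^2}.
\]

For the lower bound, fix $\gamma$ as in (F4), let $X$ be large, and put $t=\lceil(X+1)^2/\gamma^2\rceil$. Take $G$ from (F4), so that $|G|\ge X+1$ on the unit circle. By Lemma~\ref{lem:irreducible}, there is a prime $N\ge t$ for which $P=z^N+G$ is irreducible. Let $\beta$ be a root of $P$.

Since $|P|\ge X$ on the unit circle, $M(\beta)\ge X$. Lemma~\ref{lem:sparse} with $n=t+1$ gives
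\[
\delta_\rho(X)\ge(t+1)^{-2}2^{-(t+1)}=2^{-(\gamma^{-2}+o(1))X^2}.
\]
As $\gamma<1$ is arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:growth}}\label{app:growth}
Write $N_m:=|V_\beta\cA^m|$.

\subsection{Upper Bound}
This argument is classical and holds for every $L$. It suffices to treat $m\ge d$. Let $\Gamma_j:=\Z+\Z\beta+\dots+\Z\beta^{j-1}$. Since $a_d\beta^j\in\Gamma_j$ for $j\ge d$, the index of $\Gamma_d$ in $\Gamma_m$ is at most $a_d^{m-d}$.

Under the Minkowski embedding of $\Q(\beta)$, the group $\Gamma_d$ is a fixed lattice in $\R^d$. The $i$-th conjugate of an element of $V_\beta\cA^m$ has modulus at most $R_i:=Lm\max\{1,|\beta_i|\}^m$. As every $R_i\ge1$, each coset of $\Gamma_d$ contains at most $C(\beta)\prod_iR_i$ points that obey these bounds. Hence
\[
N_m\le C(\beta)(Lm)^dM^m .
\]
Together with $N_m\le L^m$ and $\Ent(V_\beta q)\le\log N_m$, this also proves \eqref{eq:upper}.

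\subsection{Lower Bound}
We need the following case of Szeg\H{o}'s theorem.

\begin{lemma}\label{lem:szego}
For every $r>M$, there is $Q\in\R[z]$ with $Q(0)=1$ and $\|PQ\|_2\le r$.
\end{lemma}

\begin{proof}
For $0<t<1$ and $|w|\le1$, we have $|1-w|\le2|1-tw|$. So $|F(z)/F(tz)|\le2^d$ on the unit circle, and this ratio tends to $1$ almost everywhere as $t\uparrow1$. By dominated convergence, the normalized $L^2$ norm of $P(z)/F(tz)$ on the circle tends to $M$. Fix $t$ for which this norm is less than $r$. The Taylor series of $1/F(tz)$ converges uniformly on the circle, and we let $Q$ be a long enough partial sum.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:growth}]
If $\beta$ is a root of unity, then $M=1$ and there is nothing to prove. So we may assume that no $\beta_i$ is a root of unity. Choose $r$ with $M<r<(L+1)/4$, take $Q$ from Lemma~\ref{lem:szego}, and let $k=\deg Q$.

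For $m>k+d$, identify $\Z^m$ with $\Z[z]/(z^m-1)$. Let $B$ be the circulant matrix with columns $z^jP$, $0\le j<m$. Then
\begin{equation}\label{eq:index}
|\Z^m/B\Z^m|=|\det B|=a_d^m\prod_{i=1}^d|\beta_i^m-1|\ne0 .
\end{equation}

\noindent(i) \emph{A noise-shaping factorization.}
Let $\widetilde B$ be obtained from $B$ by multiplying the last $k$ columns by $r/\|P\|_2$. We claim that each column of $\widetilde B$ is within distance $r$ of the span of the later columns. The last $k$ columns have norm $r$, so the claim holds for them. For $j<m-k$, the vector $z^jPQ$ is column $j$ plus a combination of later columns. Its norm is $\|PQ\|_2\le r$, since $\deg(PQ)<m$.

Gram--Schmidt orthogonalization, starting from the last column, now gives $\widetilde B=ODH^{-1}$. Here $O$ is orthogonal, $D$ is diagonal with entries in $(0,r]$, and $H$ is a noise-shaping matrix. Put $U=OD/r$. Then $U$ is invertible, $\|U\|_{2\to2}\le1$, and $\widetilde BH=rU$.

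\medskip
\noindent(ii) \emph{Small representatives.}
Let $x\in\Z^m$, and let $c\in\R^m$ have all entries equal to $(L-1)/2$. Apply Proposition~\ref{prop:stable} to $y=\widetilde B^{-1}(x-c)$. We obtain $g\in\Z^m$ with $y-g=Hu$ and $\|Uu\|_\infty<2$. Hence
\[
\|x-c-\widetilde Bg\|_\infty=r\|Uu\|_\infty<2r<\frac{L+1}2 .
\]
Write $\widetilde Bg=Bg'$, where only the last $k$ entries of $g'$ can be non-integers. Round these entries to get $g''\in\Z^m$, and put $x':=x-Bg''\in\Z^m$.

Let $J$ be the union of the supports of the last $k$ columns of $B$, so that $|J|\le k+d$. For $i\notin J$, the rounding has no effect on coordinate $i$. So $-1<x'_i<L$, that is, $x'_i\in\cA$. For $i\in J$, we have $|x'_i|\le L+\|P\|_1$. Thus $x'=q+w$, where $q\in\cA^m$ vanishes on $J$ and $w$ is supported on $J$. The vector $w$ belongs to a set that does not depend on $x$ and has at most
\[
C_0:=(2L+2\|P\|_1+1)^{k+d}
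\]
elements.

\medskip
\noindent(iii) \emph{Counting.}
By \eqref{eq:kernel}, $\Lambda_m\subset B\Z^m$. So the class of $q$ modulo $B\Z^m$ is determined by $V_\beta q$. Since every class has a representative $q+w$ as in (ii),
\begin{equation}\label{eq:count}
|\Z^m/B\Z^m|\le C_0N_m .
\end{equation}

If $|\beta_i|\ne1$, then $|\beta_i^m-1|/\max\{1,|\beta_i|\}^m\to1$. By Dirichlet's simultaneous approximation theorem, there are infinitely many $m$ such that $|\beta_i^m-\beta_i|\le|\beta_i-1|/2$ for all conjugates on the unit circle. For these $m$, all such conjugates satisfy $|\beta_i^m-1|\ge|\beta_i-1|/2>0$.

Therefore \eqref{eq:index} and \eqref{eq:count} give $N_m\ge c_0M^m$ for infinitely many $m$, with $c_0>0$ independent of $m$. Hence $\rho_L(\beta)\ge M$. Since $\rho_L(\beta)=\inf_mN_m^{1/m}$, we conclude that $N_m\ge M^m$ for every $m$.
\end{proof}

\end{document}
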